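# The Price of Causality in Energy Balancing with Two-State Markov Loads

Claude

*Autonomous unpublished manuscript*

***Abstract*— Loads that tire when dispatched and recover when rested can meet more requests if the requests are known in advance. The price of causality is the factor by which those requests must be scaled down for a single policy without forecasts to meet them all. We study its worst case for the partially observed two-state loads of Taylor and Mathieu. The loads start rested and only curtail, any number may be dispatched, and requests are met in expectation.**

**If no recovery time exceeds $T$ stages, the worst-case price is $\Theta(\log T/\log\log T)$, regardless of the number of loads and the horizon. If there are $N$ types of load, it lies between $N$ and $(\sqrt N+2)^2$, regardless of the recovery times. The upper bounds come from explicit polynomial-time policies that never measure a load. The lower bounds hold even if every state is observed.**

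**We also show that dispatch in order of Whittle index can require a factor of $T^{1/3}/2$ with only two types.**

## I. INTRODUCTION

In energy balancing, a load manager is asked at each stage for a specific reduction in consumption, and must assemble it from many loads. A dispatched load is less likely to be available afterward. The right choice therefore depends on what will be asked next. A powerful load should be saved if a spike is coming, and a slowly recovering load should be saved if a long event is coming. How much is lost by not knowing which?

Taylor and Mathieu [1] modeled loads as partially observed two-state Markov chains, and derived a Whittle index [2] for maximizing curtailment. They set energy balancing aside. Observing that even one stage contains a knapsack problem, they judged a tractable multistage solution unlikely [1, Remark 2]. They also suggested that their index might serve as a ranking under other constraints [1, Section IV-A].

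We take up the balancing problem for the same loads. When individual loads are small the knapsack matters little, because randomized dispatch reaches a target up to a relatively small fluctuation. The difficulty that remains is causality. We measure it by comparing a policy that has no model of the requests with a clairvoyant who knows them all.

The term *price of causality* is due to Li, Shetty, Poolla and Varaiya [3], who defined it through procurement costs, bounded it by linear programming, and computed it in special cases. For stores that never recharge, one causal policy meets every feasible request [4], [5]. This fails for stores with availability windows [6], and related tradeoffs arise for deferrable loads [7]. Forecast-free rules for rechargeable stores are developed and tested in [8]. The closest worst-case theory concerns online load balancing of temporary tasks, where logarithmic guarantees are available for known durations [9] and lower bounds are given in [10]. There, each task specifies which machines can run it and at what cost. Here, a request is a single number. We know of no earlier tight worst-case bound for recovering loads.

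For the model of Section II, our contributions are:

- the exact order, $\log T/\log\log T$, of the worst-case price of causality for arbitrarily heterogeneous fleets with recovery times at most $T$,
- its asymptotic value, $N+O(\sqrt N)$, for fleets with $N$ types, and
- polynomial-time policies that attain both upper bounds, together with an example in which the index ranking is polynomially worse.

Several ingredients are borrowed. Dispatch by switching probabilities is standard [11]. Using the fastest resource first is classical [12]. Splitting a resource into budgets for different remaining needs appears in online machine minimization [13]. Our lower bound, like those for temporary tasks [10], repeats short rounds to exhaust long-lived capacity. The main new device is the combination of damping steps and block steps in Section III-C, which is what brings the price below $\log T$.

Section II describes the loads and reduces their dispatch to deterministic planning. Section III proves the lower bound and constructs the two policies. Section IV discusses rankings, forecasts and implementation, and Section V lists open questions.

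## II. LOAD MODELING

Load $i\in\{1,\dots,n\}$ has capacity $c_i>0$. At stage $t=0,1,\dots$ it has availability $x_i(t)\in\{0,1\}$ and control $u_i(t)\in\{0,1\}$. Given the controls, the loads evolve independently, with

$$
p\big(x_i(t+1)=1\mid x_i(t),u_i(t)\big)=
\begin{cases}
\psi_i,& x_i(t)=0,\ u_i(t)=1,\\
\gamma_i,& x_i(t)=1,\ u_i(t)=1,\\
\rho_i,& x_i(t)=0,\ u_i(t)=0,\\
\beta_i,& x_i(t)=1,\ u_i(t)=0.
\end{cases}
$$

A state is revealed only after the load is dispatched. Define the recovery rate $a_i=1-\beta_i+\rho_i$ and the rested availability $\chi_i=\rho_i/a_i$. We take $\rho_i>0$ and keep the assumptions of [1],

$$\psi_i\le\gamma_i\le\chi_i,\qquad \psi_i\le\rho_i<\beta_i .$$

The loads start rested, meaning that the $x_i(0)$ are independent with means $\chi_i$. Unlike [1], we do not fix the number of loads dispatched per stage.

The *recovery time* of the fleet is $T=\max_i 1/a_i$. Loads are of the same *type* if they have the same four transition probabilities. Their capacities may differ.

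A *request* is a nonnegative sequence $D$. A policy, which may be randomized, *covers* $D$ if

$$\mathbb E\sum_i c_ix_i(t)u_i(t)\ge D(t)\quad\text{for all }t .$$

The request is *feasible* if some policy that knows all of $D$ covers it. A policy is *causal* if at stage $t$ it knows only $D(0),\dots,D(t)$ of the request.

*Definition 1:* The price of causality $\Gamma$ of a fleet is the infimum of the $C$ for which one causal policy covers $D/C$ for every feasible $D$.

Define $w_i=c_i\chi_i$, $W=\sum_iw_i$, and

$$\kappa_i=1-\frac{\chi_i\gamma_i+(1-\chi_i)\psi_i}{\chi_i}\in[0,1],\qquad \omega_i=\frac{\rho_i-\psi_i}{\chi_i}\in[0,a_i].$$

Thus $\kappa_i$ is the fraction of its availability that a rested load loses in one dispatch. Under a given policy, let

$$f_i(t)=\frac{\mathbb E\,x_i(t)u_i(t)}{\chi_i},\qquad e_i(t)=1-\frac{\mathbb E\,x_i(t)}{\chi_i},\qquad \bar u_i(t)=\mathbb E\,u_i(t).$$

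The expected reduction is $\sum_iw_if_i(t)$. Taking expectations in the transition law gives $e_i(0)=0$ and

$$e_i(t+1)=(1-a_i)e_i(t)+\kappa_if_i(t)+\omega_i\big(\bar u_i(t)-f_i(t)\big).\tag{1}$$

We use the filter

$$\mathcal L_ag(t)=\sum_{\tau=0}^t(1-a)^{t-\tau}g(\tau),\qquad \mathcal L_ag(-1)=0,$$

and write $\mathcal L_i$ for $\mathcal L_{a_i}$. Inequalities between sequences hold at every stage.

*Lemma 1:* Under any policy, $0\le f_i\le1$ and $\kappa_i\mathcal L_if_i\le1$.

*Proof:* Let $y_i(t)$ be the probability that $x_i(t)=1$ given past observations and actions. A dispatch resets $y_i$ to $\psi_i$ or $\gamma_i$. A passive stage applies an increasing map with fixed point $\chi_i$. Hence $y_i\le\chi_i$, and $f_i=\mathbb E[y_iu_i]/\chi_i\le\bar u_i\le1$. By (1), $\kappa_i\mathcal L_if_i(t)\le e_i(t+1)\le1$. ■

We call any nonnegative deterministic sequence a *plan* for a load.

*Lemma 2:* Let a plan satisfy $f_i\le F$ and $\kappa_i\mathcal L_if_i\le G$, with $F,G>0$. If $C\ge(\sqrt F+\sqrt G)^2$, then $f_i/C$ can be realized exactly, using no observations and only current and past values of the plan. If $\psi_i=\rho_i$, then $C\ge F+G$ suffices.

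*Proof:* Drop the subscript, and rescale so that $C=1$. Dispatch the load with probability $\bar u(t)=f(t)/(1-e(t))$, independently of everything else, where $e$ is computed from (1). If these are valid probabilities, they realize $f$, and $\bar u-f=\bar ue$.

Suppose that $0\le e\le\sqrt G$ through stage $t$. Then $\bar u\le F/(1-\sqrt G)\le\sqrt F\le1$ through stage $t$. Since $\omega\le a$, (1) gives

$$0\le e(t+1)\le G+\sqrt{FG}\le\sqrt G,$$

which completes the induction. If $\psi=\rho$, then $\omega=0$, so $e\le G$ and $\bar u\le F/(1-G)\le1$. ■

To bound $\Gamma$ from above, it therefore suffices to construct plans causally, with $\sum_iw_if_i=D$ and with small $F$ and $G$.

When we work with types, $w_j$ denotes the sum of the $w_i$ in type $j$, and $d_j$ denotes the type's expected reduction. Let $E_j=w_j/\kappa_j$, which is infinite if $\kappa_j=0$. Lemma 1 gives

$$d_j\le w_j,\qquad \mathcal L_jd_j\le E_j.\tag{2}$$

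Conversely, a target $d_j$ is shared by giving each load of the type the plan $d_j/w_j$.

*Remark 1 (Knapsack):* Under Lemma 2, the terms $c_ix_i(t)u_i(t)$ are independent across loads. If their mean total is $\mu$, its variance is at most $\mu\max_ic_i$. The relative error therefore vanishes when single loads are small compared with the request.

## III. BALANCING POLICIES

### A. Lower bound

We first show that one quickly recovering type may have to keep a separate reserve for each of the others.

*Lemma 3:* Let $N\ge2$, $K\ge10N$ and $H\ge0$ be integers. There is a fleet with $N$ types, equal capacities, $\psi_i=\rho_i$ and $T\le(H+1)K^{3N+5}$ that has the following property. Suppose a policy sees the request at most $H$ stages ahead and covers $D/C$ for every feasible $D$. Then

$$C\ge N(1-10N/K),$$

even if the policy observes every state.

*Proof:* Set $\Lambda=2K^N+NH$ and $T=4K^{2N+4}\Lambda$. This satisfies the stated bound on $T$. Give type $j$ the probabilities $\beta=1$, $\psi=\rho=a_j$ and $\gamma=1-w_j/E_j$, where

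$$
\begin{aligned}
&w_1=1/2,&&E_1=1+4/K,&&a_1=1/(K\Lambda),\\
&w_j=2K^{-j},&&E_j=K^{2j},&&a_j=1/T\qquad(2\le j\le N).
\end{aligned}
$$

The assumptions of Section II hold, and every load can be given capacity $K^{-N}/2$. Because $\chi_i=1$ and $\omega_i=0$, (2) follows from (1) even when states are observed.

Fix a policy and assume $C\le N$, since otherwise there is nothing to prove. In this proof, the *supply* of a type over a set of stages is $C$ times its total expected reduction over that set.

*1) The request.* Pulse $j$ requests $K^{-j}$ for $K^j$ stages, a total of one, and is followed by $H$ idle stages. Divide time into rounds of $2K^2\Lambda$ stages. Each round begins with pulses $N,N-1,\dots$ in that order, which take at most $\Lambda$ stages.

If types $2,\dots,j$ supply at least $1/K$ during pulse $j\ge2$, the rest of the round is idle, and we say that it *stops at* $j$. If a round reaches pulse 1, the request is zero after that pulse. Supplies are expectations, and those during a pulse depend only on the part of the request already fixed. The construction therefore defines a deterministic request.

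Consider the first $K^{2N+2}$ rounds, which last $T/2$ stages. Since $(1-1/T)^{T/2}\ge1/2$, (2) limits the total supply of type $j\ge2$ in these rounds to $2NK^{2j}$. Hence the number $n_j$ of them that stop at an index in $\{2,\dots,j\}$ satisfies

$$n_j\le K\sum_{k=2}^j2NK^{2k}\le4NK^{2j+1}.\tag{3}$$

In particular $n_N<K^{2N+2}$, so one of these rounds reaches pulse 1.

*2) Feasibility.* Assign the last pulse of each round to type 1, and every other pulse $j$ to type $j$. By (3), type $j\ge2$ receives at most $n_{j-1}+1\le E_j/2$ pulses, where $n_1=0$. Each has height $w_j/2$. Lemma 2 applies with $F=G=1/2$.

Type 1 receives one pulse per round, of height at most $1/K$. These pulses are at least $K^2\Lambda$ stages apart, so

$$\mathcal L_1d_1\le\sum_{k\ge0}e^{-kK}\le1+1/K\le(1-2/K)E_1 .$$

Lemma 2 applies with $F=2/K$ and $G=1-2/K$. The request is thus feasible, and the policy covers $D/C$.

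*3) The last round.* During pulse $j$, types $2,\dots,j$ supply less than $1/K$. Types above $j$ supply at most $NK^j\sum_{k>j}2K^{-k}\le4N/K$. Type 1 therefore supplies at least $1-5N/K$ during each of the $N$ pulses. Since $(1-a_1)^\Lambda\ge1-1/K$, (2) gives

$$C(1+4/K)\ge(1-1/K)\,N\,(1-5N/K).$$

Hence $C\ge N\big(1-(5N+5)/K\big)\ge N(1-10N/K)$. ■

### B. Fleets with $N$ types

Number the types so that $a_1\ge\dots\ge a_N$. Let $w_{(1)}\le\dots\le w_{(N)}$ be their sizes in sorted order, and define the grid

$$z_0=0,\qquad z_k=2\big(w_{(1)}+\dots+w_{(k)}\big),\quad k=1,\dots,N .$$

Each type keeps one account for each of $z_0,\dots,z_{N-1}$. At stage $t$, the policy is:

1) Set $r_0(t)=D(t)$.
2) For $j=1,\dots,N$, compute
$$d_{jk}(t)=\min\Big\{\big(r_{j-1}(t)-z_k\big)_+,\ 4w_j,\ E_j-(1-a_j)\mathcal L_jd_{jk}(t-1)\Big\}$$
for $0\le k<N$. Set $d_j(t)=\max_kd_{jk}(t)$ and $r_j(t)=r_{j-1}(t)-d_j(t)$.
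3) Realize $d_j/C$ by Lemma 2.

By construction, $r_j\ge0$ and $\mathcal L_jd_{jk}\le E_j$, and so

$$d_j\le4w_j,\qquad \mathcal L_jd_j\le NE_j.\tag{4}$$

We must show that $r_N=0$. To do so, we round the total size of a set of types to the grid.

Let $\nu_j(z)$ be the largest grid point not exceeding $z+4w_j$. For $U\subseteq\{1,\dots,N\}$, obtain $\zeta(U)$ by starting at zero and applying $\nu_j$ for each $j\in U$, in decreasing order of $j$. Then $\zeta(\emptyset)=0$, and

$$\zeta(U\cup\{j\})\le\zeta(U)+4w_j\quad\text{if }U\subseteq\{j+1,\dots,N\}.\tag{5}$$

*Lemma 4:* The function $\zeta$ is nondecreasing under inclusion, and $\zeta(U)\ge\sum_{j\in U}w_j$.

*Proof:* Each $\nu_j$ is nondecreasing and satisfies $\nu_j(z)\ge z$ on the grid, which gives the first claim.

Let $\zeta(U)=z_k$. The second claim is clear if $k=N$, so suppose $k<N$. The members of $U$ among the $k$ smallest types have total size at most $z_k/2$. Any other member $j$ has $w_j\ge w_{(k+1)}$, so all grid gaps up to $z_{k+1}$ are at most $2w_j$. The application of $\nu_j$ ends at or below $z_k$, and therefore advances by at least $4w_j-2w_j$. These other members thus also have total size at most $z_k/2$. ■

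*Lemma 5:* If $D$ is feasible, then $r_N=0$.

*Proof:* Let $d_1^*,\dots,d_N^*$ be the expected reductions under a policy that covers $D$, and put $a_0=1$. We prove by induction on $j$ that, for every sequence of sets $U(0)\subseteq U(1)\subseteq\dots\subseteq\{j+1,\dots,N\}$,

$$\mathcal L_{j}\big(r_j-\zeta(U)\big)_+\le\mathcal L_{j}\sum_{k>j,\ k\notin U}d_k^*.\tag{6}$$

Here $U$ is evaluated at the same stage as the other terms. The case $j=N$ is the lemma. The case $j=0$ follows from Lemma 4 and $d_k^*\le w_k$.

For $a'\le a$, we have the identity

$$\mathcal L_{a'}g(t)=\mathcal L_ag(t)+(a-a')\,\mathcal L_{a'}\mathcal L_ag(t-1).$$

An inequality that holds at all stages under $\mathcal L_a$ therefore also holds under $\mathcal L_{a'}$. In particular, the inductive hypothesis for $j-1$ holds with the filter $\mathcal L_j$.

Fix $t$ and $U$, and let $g=(r_{j-1}-\zeta(U))_+$. Then

$$(r_j-\zeta(U))_+=g-\min\{g,d_j\}.$$

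Let $t_0$ be the last stage up to $t$ at which $d_j<\min\{g,4w_j\}$, with $t_0=-1$ if there is none. Define $U'=U$ through stage $t_0$, and $U'=U\cup\{j\}$ afterward. This is again an increasing sequence of sets. At stages in $(t_0,t]$, (5) gives

$$(r_j-\zeta(U))_+\le(g-4w_j)_+\le(r_{j-1}-\zeta(U'))_+.\tag{7}$$

Suppose $t_0\ge0$, and write $\zeta(U(t_0))=z_k$. We have $k<N$, because $g(t_0)>0$ and $r_{j-1}\le W<z_N$. By the choice of $t_0$, the third term attains the minimum defining $d_{jk}(t_0)$. Hence $\mathcal L_jd_{jk}(t_0)=E_j$. At earlier stages $\zeta(U)\le z_k$, so $d_{jk}\le\min\{g,d_j\}$ through stage $t_0$. It follows that

$$\mathcal L_j\min\{g,d_j\}(t_0)\ge E_j\ge\mathcal L_jd_j^*(t_0).\tag{8}$$

If $t_0=-1$, the two outer terms of (8) are both zero.

Combining (7), (8) and the inductive hypothesis for $U'$, we obtain

$$
\begin{aligned}
\mathcal L_j(r_j-\zeta(U))_+(t)
&\le\mathcal L_j(r_{j-1}-\zeta(U'))_+(t)-(1-a_j)^{t-t_0}\mathcal L_jd_j^*(t_0)\\
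&\le\Big(\mathcal L_j\sum_{k\ge j,\ k\notin U'}d_k^*\Big)(t)-(1-a_j)^{t-t_0}\mathcal L_jd_j^*(t_0).
\end{aligned}
$$

Type $j$ appears in the sum exactly at the stages through $t_0$, so its contribution cancels the last term. What remains is the right side of (6). ■

*Theorem 1:* For $N\ge2$, the supremum of $\Gamma$ over fleets of Section II with $N$ types lies in $[N,(\sqrt N+2)^2]$. Over such fleets with $\psi_i=\rho_i$ for all $i$, it lies in $[N,N+4]$.

*Proof:* For the lower bounds, let $K\to\infty$ in Lemma 3. For the upper bounds, use Lemma 5, (4), and Lemma 2 with $F=4$ and $G=N$. ■

### C. Arbitrary fleets

We now allow every load to be different. The *level* of load $i$ is $l_i=\lceil\log_2(1/a_i)\rceil\ge1$. A *window of level* $l$ is a set of stages $\{k2^l,\dots,(k+1)2^l-1\}$ with $k\ge0$ an integer. The *endurance* of load $i$ is

$$s_i=\min\{3/\kappa_i,\ 2^{l_i}\}\ge2 .$$

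We write $g(I)$ for the sum of a sequence $g$ over a window $I$.

*Lemma 6:* Under any policy, $f_i(I)\le s_i$ for every window $I$ of level $l_i$. Conversely, if a plan satisfies $f_i(I)\le As_i$ for all such windows, then $\kappa_i\mathcal L_if_i\le8A$.

*Proof:* Drop the subscript, and note that $1\le a2^l<2$. By Lemma 1, $g=\kappa\mathcal L_af$ takes values in $[0,1]$. Summing $\kappa f(t)=g(t)-(1-a)g(t-1)$ over $I$ gives $\kappa f(I)\le1+a2^l\le3$. Also $f(I)\le2^l$.

For the converse, $(1-a)^{2^l}\le e^{-1}$ gives

$$\kappa\mathcal L_af\le3A\Big(2+\sum_{k\ge1}e^{-k}\Big)\le8A .\qquad■$$

The policy is built from *steps*. A step has a level $l$, a fraction $\eta\in(0,1]$, and a budget $Q\ge0$ that is reset at the start of each window of level $l$. Given an input $r(t)$, it serves the smaller of $\eta r(t)$ and its remaining budget.

A *cascade* is a list of steps with nondecreasing levels, each of which passes its unserved input to the next. Cascades are causal, but the next lemma allows us to analyze them with hindsight.

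*Lemma 7:* Let a cascade of $J$ steps have input $r_0$. Suppose there are sequences $r_0=\xi_0\ge\xi_1\ge\dots\ge\xi_J=0$ such that, for each step $j$ and each window $I$ of its level,

$$\xi_{j-1}-\xi_j\le\eta_j\xi_{j-1},\qquad(\xi_{j-1}-\xi_j)(I)\le Q_j .$$

Then the cascade serves all of its input.

*Proof:* Let $r_j$ be the output of step $j$. Over a window $I$ of its level, the step serves $\min\{\eta_jr_{j-1}(I),Q_j\}$. Thus $r_j(I)=\varphi_j(r_{j-1}(I))$, where

$$\varphi_j(v)=\max\{(1-\eta_j)v,\ v-Q_j\}$$

is nondecreasing. By hypothesis, $\xi_j(I)\ge\varphi_j(\xi_{j-1}(I))$. Every window of step $j$ is a union of windows of step $j-1$, so induction gives $r_j(I)\le\xi_j(I)$. Hence $r_J=0$. ■

We now define the policy. Set

$$h=\max\big\{2,\lceil(\log_2T)^{1/8}\rceil\big\},\qquad B=\lceil\log_hT\rceil .$$

All loads have levels in $\{1,\dots,h^8\}$. Divide these levels into $h^4$ *blocks* of $h^4$ consecutive levels. Some levels may be empty.

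Lay the loads of level $l$ along $[0,\infty)$, starting at zero, in decreasing order of endurance. Load $i$ occupies a half-open interval of length $w_i$. Let $S_l(v)$ be the endurance at position $v$, and zero beyond the last load. This function is nonincreasing.

When an amount is spread over positions, we call its amount per unit length the *intensity*. The plan $f_i(t)$ is the average intensity over the interval of load $i$. Thus $\sum_iw_if_i(t)$ is the total amount spread.

A request $D(t)\le Wh^{-B}$ is spread uniformly over all loads. Every other feasible value belongs to one of the $B$ *bands* $(P/h,P]$, with $P=W,W/h,\dots,W/h^{B-1}$. Each band has its own cascade, whose input is $D(t)$ when $D(t)$ is in the band and zero otherwise.

For the band with upper end $P$, define

$$p^-=\frac P{4h^9},\qquad p^+=\frac P{6h^7},\qquad\sigma_l=S_l(p^-),\qquad V_l=\int_0^\infty\min\{S_l(v),S_l(p^+)\}\,dv .$$

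Note that $p^-<p^+$. Call $[p^-/2,p^-)$ the band's *reserve* at each level. For $l=1,\dots,h^8$ in turn, the cascade contains the following steps of level $l$.

1) *Bulk step.* The fraction is 1 and the budget is $4V_l$. The amount served is spread over level $l$ with density $\min\{S_l(v),S_l(p^+)\}/V_l$.
2) *Damping step.* The fraction is $h^{-2}$ and the budget is $P\sigma_l/h^2$. The amount served is spread uniformly over the reserve of level $l$.
3) *Block step*, present only if $l$ is the last level of its block. Select $h^2$ levels of the block with the largest values of $\sigma_{l'}$, and let $\sigma$ be the smallest selected value. The fraction is 1 and the budget is $P\sigma$. The amount served is spread uniformly over the reserves of the selected levels.

A step with zero budget serves nothing. If a budget is positive, the positions that the step uses are occupied by loads.

The last two steps handle requests that the clairvoyant assembles from many weak levels. Damping shrinks such a request exponentially, but never to zero. A block step can serve a request entirely, but its budget may be exponentially smaller than what the clairvoyant draws from the block. The parameters are chosen so that the first exponential pays for the second.

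*Lemma 8:* If $D$ is feasible, every cascade serves all of its input.

*Proof:* Fix a band and a policy that covers $D$, with realized plans $f_i^*$. Regard $f_i^*(t)$ as a constant intensity on the interval of load $i$. By Lemmas 1 and 6, the intensity at position $v$ of level $l$ is at most one, and sums to at most $S_l(v)$ over a window of level $l$.

Let $b_l(t)$ be the reduction from positions $[p^+,\infty)$ of level $l$. Let $p^+\mu_l(t)$ be the reduction from positions $[p^-,p^+)$. For each window $I$ of level $l$,

$$b_l(I)\le V_l,\qquad0\le\mu_l\le1,\qquad\mu_l(I)\le\sigma_l.\tag{9}$$

Consider a stage with $D(t)$ in the band. The positions below $p^-$, over all levels, contribute at most $h^8p^-=P/(4h)<D(t)/4$. Call the stage *concentrated* if $\sum_lb_l(t)\ge D(t)/4$, and *diffuse* otherwise. At a diffuse stage, the middle positions contribute at least $D(t)/2$, so

$$\sum_l\mu_l(t)\ge\frac{P}{2hp^+}=3h^6.\tag{10}$$

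Call a block *heavy* at stage $t$ if the sum of $\mu_l(t)$ over its levels is at least $h^2+1$.

We construct the sequences of Lemma 7. Start with $\xi$ equal to the input, so that $\xi\le P$, and modify it at each step as follows.

*1) Bulk step of level $l$.* At concentrated stages, subtract $\min\{\xi(t),4b_l(t)\}$. By (9), this respects the budget.

*2) Damping step of level $l$.* At diffuse stages, subtract $\xi(t)\mu_l(t)/h^2$. By (9), this respects both the fraction and the budget.

*3) Block step at level $l$.* Set $\xi(t)$ to zero at each diffuse stage at which the block is heavy and $\xi(t)\le2^{-h^4}P$.

To check this budget, fix a window $I$ of level $l$. An unselected level $l'$ of the block has $\sigma_{l'}\le\sigma$, and $I$ consists of $2^{l-l'}$ of its windows. By (9),

$$\sum_{l'\text{ unselected}}\mu_{l'}(I)\le\sigma\sum_{k=0}^{h^4-1}2^k\le2^{h^4}\sigma .$$

When the block is heavy, the selected levels contribute at most $h^2$, so the unselected levels contribute at least one. The block is therefore heavy at no more than $2^{h^4}\sigma$ stages of $I$. The total subtracted is at most $P\sigma$, as required.

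It remains to show that $\xi$ ends at zero. At a concentrated stage this follows from $4\sum_lb_l(t)\ge D(t)$.

At a diffuse stage, call a block *late* if the sum of $\mu_l(t)$ from level 1 through the end of the block is at least $h^6$. At the block step of a late block, damping has ensured that

$$\xi(t)\le P\exp(-h^6/h^2)\le2^{-h^4}P .$$

It thus suffices to find a late block that is heavy. The blocks that are not late carry less than $h^6$ of the sum in (10). If no late block were heavy, the late blocks would carry at most $h^4(h^2+1)\le2h^6$. This contradicts (10). Lemma 7 now applies. ■

*Lemma 9:* The plans satisfy $f_i\le22h^7$, and $f_i(I)\le(1+4B+16h^7)s_i$ for every window $I$ of level $l_i$.

*Proof:* We bound each use of a position $v$ at level $l$.

Uniformly spread requests have intensity at most $1/T$. Their sum over a window is at most $2^{l_i}/T\le2\le s_i$.

Since $V_l\ge p^+S_l(p^+)$, a bulk step has intensity at most $P/p^+=6h^7$. Its sum over a window is at most $4S_l(v)$. Each of the $B$ bands has one such step at level $l$.

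A damping step places at most $P/h^2$ per stage, and $P\sigma_l/h^2$ per window, on a reserve of length $p^-/2$. Its intensity is thus at most $8h^7$, with window sum at most $8h^7\sigma_l\le8h^7S_l(v)$. A block step obeys the same two bounds on each selected level $l$. Indeed, it shares its amount among $h^2$ levels, $\sigma\le\sigma_l$, and a window of level $l$ lies inside one window of the step.

Only one band is active at each stage, which gives the first claim. Since $h\ge2$, the reserves of different bands are disjoint, which gives the second. ■

*Theorem 2:* As $T\to\infty$, the supremum of $\Gamma$ over all fleets of Section II with recovery time at most $T$ is

$$\Theta\!\left(\frac{\log T}{\log\log T}\right).$$

The implied constants are absolute.

*Proof:* By Lemma 8, the plans sum to the request. By Lemmas 6 and 9, Lemma 2 applies with

$$F=22h^7,\qquad G=8(1+4B+16h^7).$$

Since $h^7=O((\log T)^{7/8})$ and $B=O(\log T/\log\log T)$, the upper bound follows.

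For the lower bound, take $H=0$ and $K=20N$ in Lemma 3, with $N$ the largest integer such that $(20N)^{3N+5}\le T$. Then $\Gamma\ge N/2=\Omega(\log T/\log\log T)$. ■

## IV. DISCUSSION

### A. Index rankings

The index of [1] suggests a simpler rule: dispatch loads in decreasing order of index until $\sum_ic_iy_iu_i$ reaches the request, randomizing the last load.

We use two facts from [1, Section III]. A load with belief $y_i=\chi_i$ has index $c_i\chi_i$. The index is also nondecreasing in the belief. When $\psi_i=\rho_i$, substituting $y_i=\psi_i$ in the formula of [1] gives

$$c_i\psi_i\,\frac{1-\alpha(\beta_i-\rho_i)}{1-\alpha(\gamma_i-\psi_i)}>0,\tag{11}$$

where $\alpha\in[0,1)$ is the discount factor. The case $\alpha=0$ is the greedy ranking.

*Proposition 1:* For every $\alpha\in[0,1)$ and $1\le C<T^{1/3}/2$, there is a two-type fleet with recovery time $T$, and a feasible $D$, such that this rule does not cover $D/C$.

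*Proof:* Load 1 has $c=1$, $\beta=1$, $\gamma=1/2$ and $\psi=\rho=1/T$. The other loads have $\beta=\gamma=1$ and $\psi=\rho=1/2$, so they are always available. Their total capacity is $1/(2C)$, and each capacity is smaller than the value (11) for load 1. Since $y_1\ge\psi_1$, load 1 is always ranked first.

Request $1/(2C)$ before stage $t_0$, then 1 at stage $t_0$, and zero afterward. This is feasible: use the small loads first and load 1 at the end.

Let $\epsilon=1/(2C^2)$. Before $t_0$, the rule draws $\min\{\epsilon,y_1\}\ge\epsilon y_1$ from load 1. By (1),

$$\mathbb E\,y_1(t+1)\le(1-\epsilon/2)\,\mathbb E\,y_1(t)+1/T .$$

The fixed point of the right side is $4C^2/T<1/(2C)$. For large $t_0$, the whole fleet can therefore deliver less than $1/C$ in expectation at stage $t_0$. ■

On the same fleets, the policy of Section III-B succeeds with $C=6$.

### B. Measurements and forecasts

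Neither of our policies observes a load, while Lemma 3 allows every state to be observed. Better metering therefore cannot change the order in Theorem 2 or the leading term in Theorem 1.

Short forecasts do not change them either. The lower bound $N$ holds for every fixed forecast horizon $H$. If $H\le T^{1-\epsilon}$ for a fixed $\epsilon>0$, the argument of Theorem 2 still gives $\Omega(\log T/\log\log T)$.

### C. Implementation

The policy of Section III-B takes $O(N^2+n)$ arithmetic operations per stage. After preprocessing, that of Section III-C takes $O(\log T+n)$. A manager facing a request $D'$ runs the policy on $CD'$, and covers $D'$ whenever $CD'$ is feasible.

Now suppose that requests come from an arbitrary set of scenarios, or from a stochastic process independent of the loads. Consider the largest scaling of the scenarios that can be covered on every path. Our policies approximate it within the factors of Theorems 1 and 2, without using the scenario model. In this approximate sense, the multistage problem left aside in [1] is tractable.

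## V. CONCLUDING REMARKS

For rested two-state loads that meet curtailment requests in expectation, with no cap on the number dispatched, we have found the worst-case cost of balancing without foresight. It has order $\log T/\log\log T$ in the recovery time, and is asymptotic to the number of types. Explicit open-loop policies attain both upper bounds, whereas the index ranking can lose a power of $T$.

Several questions remain. We have not determined the leading constant in Theorem 2, and the constants in our construction are large. Our bounds are worst cases over fleets, and we do not know how efficiently the price of a given fleet can be computed. It would also be useful to restore the dispatch budget of [1], and to allow loads that increase as well as reduce their consumption.

## REFERENCES

[1] J. A. Taylor and J. L. Mathieu, "Index policies for demand response under uncertainty," in *Proc. 52nd IEEE Conference on Decision and Control*, Florence, Italy, 2013.

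[2] P. Whittle, "Restless bandits: activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[3] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

[4] M. Evans, S. H. Tindemans, and D. Angeli, "Robustly maximal utilisation of energy-constrained distributed resources," arXiv:1710.06302, 2017.

[5] J. Cruise and S. Zachary, "Optimal scheduling of energy storage resources," arXiv:1808.05901, 2018.

[6] D. Angeli, Z. Dong, and G. Strbac, "On optimal coordinated dispatch for heterogeneous storage fleets with partial availability," arXiv:2203.08659, 2022.

[7] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Emulating batteries with deferrable energy demand: fundamental trade-offs and scheduling policies," arXiv:1611.03765, 2016.

[8] S. Zachary, "Scheduling and dimensioning of heterogeneous energy stores, with applications to future GB storage needs," arXiv:2112.00102, 2021.

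[9] Y. Azar, B. Kalyanasundaram, S. Plotkin, K. R. Pruhs, and O. Waarts, "On-line load balancing of temporary tasks," *Journal of Algorithms*, vol. 22, no. 1, pp. 93–110, 1997.

[10] A. Armon, Y. Azar, L. Epstein, and O. Regev, "Temporary tasks assignment resolved," *Algorithmica*, vol. 36, no. 3, pp. 295–314, 2003.

[11] J. L. Mathieu, S. Koch, and D. S. Callaway, "State estimation and control of electric loads to manage real-time energy imbalance," *IEEE Transactions on Power Systems*, vol. 28, no. 1, pp. 430–440, 2013.

[12] C. Derman, G. J. Lieberman, and S. M. Ross, "On the optimal assignment of servers and a repairman," *Journal of Applied Probability*, vol. 17, no. 2, pp. 577–581, 1980.

[13] L. Chen, N. Megow, and K. Schewior, "An $O(\log m)$-competitive algorithm for online machine minimization," *SIAM Journal on Computing*, vol. 47, no. 6, pp. 2057–2077, 2018.
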